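# On the Consistency and Excess Error of Linear Discriminant Analysis for Equally Likely Elliptical Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear discriminant analysis (*LDA*) is studied for $k$ equally likely groups that are distinct shifts of one elliptical density in $\mathbb R^p$, $p\ge2$, with a nonincreasing generator. No moment is assumed. For every sample size $n\ge p+k$, the expected excess error is bounded above and below in terms of one explicit functional. When $p\ge3$, or the law is a normal scale mixture, the bounds agree up to factors depending on $k$ and on a constant $\kappa$, which is positive for strictly decreasing generators. For such generators and fixed $p$, *LDA* is weakly consistent if and only if the law is in the domain of attraction of the normal, and strongly consistent if and only if its second moments are finite. For a fixed normal scale mixture in that domain, with group separation bounded away from zero and infinity, weak consistency is equivalent to $p/n\to0$. Strong consistency then holds if also $p/\log n\to\infty$, even when the variance is infinite.

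*AMS subject classification:* 62H30, 60F15.

*Key words and phrases:* Bayes error, domain of attraction, elliptical distributions, growing dimension, reduced rank discriminant rules.

## 1. INTRODUCTION

An individual with features $x\in\mathbb R^p$ belongs to one of $k\ge2$ groups, indicated by a label $y$. A rule $\hat r_n$ built from a sample $D_n$ of $n$ independent copies of $(x,y)$ has conditional error $L_n=P[\hat r_n(x)\ne y\mid D_n]$. This is at least the Bayes error $L^*$, and $L_n-L^*$ is called the *excess error*. The rule is *weakly* or *strongly consistent* when the excess error tends to zero in probability or almost surely (a.s.). Weak consistency is equivalent to $EL_n-L^*\to0$.

Velilla and Hernández (2002, theorem 1) proved that *LDA* is strongly consistent for equally likely elliptical groups with a common scatter matrix. They keep $p$ fixed and require finite second moments and a positive, continuous, strictly decreasing generator. Their argument rests on the convergence of the estimated densities. It gives no rate, and it does not tell what happens when the moment condition fails or the dimension grows.

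This paper answers these questions with a two-sided bound for $EL_n-L^*$ that holds in finite samples and needs no moments (theorem 1). For fixed $p\ge2$, distinct centers and a strictly decreasing generator, it leads to necessary and sufficient conditions for weak and for strong consistency, and the two conditions differ (theorem 2). When $p$ grows faster than $\log n$ and the constant $\kappa$ of the lower bound stays away from zero, the two kinds of consistency coincide (theorem 3). The upper bounds also cover every reduced rank rule whose rank is at least that of the group centers. This includes the intermediate ranks left undetermined by Velilla and Hernández (2002, sec. 3.2).

Section 2 describes the model and earlier work. Section 3 bounds the excess error and section 4 treats consistency. Section 5 gives explicit rates for normal scale mixtures. Section 6 contains final comments, and section 7 proves the auxiliary lemmas.

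## 2. BACKGROUND AND MOTIVATION

Throughout, $p\ge2$, $n\ge p+k$, and

$$x=\mu_y+\Sigma^{1/2}u,\qquad P[y=i]=1/k,\quad i=1,\dots,k.\tag{1}$$

Here $\Sigma$ is positive definite and the centers $\mu_i$ are distinct. The error $u$ is independent of $y$ and has density $g(u'u)$, with $g$ nonincreasing on $(0,\infty)$. Assigning $x$ to the nearest center in the metric $\Sigma^{-1}$ is then a Bayes rule. The separation of the groups is $\Delta=\min_{i\ne l}|\Sigma^{-1/2}(\mu_i-\mu_l)|$.

Let $n_i$ and $\bar x_i$ be the group sizes and means, $\bar x$ the overall mean, and $\hat\Sigma$ the pooled covariance matrix with divisor $n-k$. If no group is empty, $\hat\Sigma$ is a.s. positive definite. If some group is empty, the rules below may be defined arbitrarily.

*LDA* chooses the $i$ that minimizes $|\hat\Sigma^{-1/2}(x-\bar x_i)|$, and from now on $L_n$ is its error. Put $v_i=\hat\Sigma^{-1/2}(\bar x_i-\bar x)$, and let $P_r$ be the orthogonal projection onto $r$ leading eigenvectors of $\sum_in_iv_iv_i'$. The reduced rank rule (*RLDA*) minimizes $|P_r\hat\Sigma^{-1/2}(x-\bar x_i)|$ and has error $L_n(r)$. With $r_0$ the dimension of the span of the differences $\mu_i-\mu_l$, write

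$$\bar L_n=\max_{r_0\le r\le p}L_n(r)\ \ge\ L_n(p)=L_n .$$

For two normal groups and fixed $p$, the order $1/n$ of the excess error is classical (Efron 1975), and Wakaki (1994) studied Fisher's rule under elliptical populations. Shao et al. (2011) proved consistency for two normal groups when $p\sqrt{\log p/n}\to0$. Luo and Qi (2015) extended this to several normal groups. When $p/n$ has a limit in $(0,1)$, Wang and Jiang (2018) found the limiting error for normal data. El Karoui and Kösters (2011) discussed elliptical data with $p$ comparable to $n$. Other work changes the rule, through sparsity (Cai and Liu 2011) or robust scatter estimates (see Feng 2026). In the related problem of minimum variance portfolios, Fonseca (2026) derives stable limits under infinite fourth moments. These works do not appear to give a necessary moment condition for *LDA*, or the order of its excess error for a general radial law.

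That order will be described as follows. Put $W=|u|^2$ and, for $t>0$,

$$Y_t=\min(W/t,1),\qquad M(t)=EY_t,\qquad R(t)=EY_t^2/EY_t .$$

The function $M$ is continuous, goes from 1 to 0, and is strictly decreasing where it is below 1. Define $\tau$, $\rho$ and $\Psi$ by

$$M(\tau)=\frac pn,\qquad \rho=R(\tau),\qquad \Psi=\min\Big\{1,\ \rho+\frac{\tau p}{n^2\Delta^2}\Big\}.\tag{2}$$

Note that $p/n\le\rho\le1$. Informally, $Y_\tau$ is the leverage of an observation. The first equation in (2) is a truncated form of the fixed point equation used for elliptical random matrices (El Karoui 2010). The two terms in $\Psi$ are the costs of estimating the scatter and the centers.

The lower bound involves one more constant. Let $m=\min(k,p)$, and let $g_m(z)=\int_{\mathbb R^{p-m}}g(z+|v|^2)\,dv$ be the generator of the $m$-dimensional marginal of $u$, with $g_p=g$. Put $D=\Delta/2$ and

$$\kappa=D^m\{g_m(1.02D^2)-g_m(1.06D^2)\}.\tag{3}$$

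If $g$ is strictly decreasing, so is $g_m$, and $\kappa>0$. The following facts are proved in appendix 7.1.

**Lemma 1** *(a) If $s\le t$ and $K=M(s)/M(t)$, then $R(s)/(4K)\le R(t)\le KR(s)$. This holds for any positive random variable in place of $W$.*

*(b) $\tau p/n^2\le\rho\,(E|u|)^2/p$.*

## 3. ORDER OF THE EXCESS ERROR

Call the model *regular* if $p\ge3$ or if $u$ is a scale mixture of standard normal vectors. In this section, in section 4 and in the appendix, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

**Theorem 1** *Under model (1), for all $p\ge2$ and $n\ge p+k$:*

*(a) $E\bar L_n-L^*\le C\Psi$ if the model is regular, and $E\bar L_n-L^*\le C\Psi^{1/2}$ otherwise;*

*(b) $EL_n-L^*\ge c\kappa\Psi$.*

In a regular model with $E|u|<\infty$, lemma 1 therefore gives

$$c\kappa\rho\ \le\ EL_n-L^*\ \le\ C\Big\{1+\frac{(E|u|)^2}{p\Delta^2}\Big\}\rho .\tag{4}$$

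The rules are affine invariant, so take $\Sigma=I$. Let $u_1,\dots,u_n$ be the sample errors and $y_1,\dots,y_n$ the labels. Write $u_j=W_j^{1/2}\theta_j$, where $\theta_j$ is uniform on the sphere and independent of $W_j$. Let $\bar u_i$ be the mean error in group $i$, and put

$$S_0=\sum_ju_ju_j',\qquad S=(n-k)\hat\Sigma=S_0-\sum_in_i\bar u_i\bar u_i',\qquad \gamma=\sum_in_i\bar u_i'S_0^{-1}\bar u_i ,$$

where empty groups are omitted. Let $A_0=\tau S_0^{-1}$ and $A=\tau S^{-1}$. Write $|v|_Q^2=v'Qv$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. The unit vector along $\mu_i-\mu_l$ is $e_{il}$.

Changing the signs of individual errors alters neither their joint law nor $S_0$. This device goes back to Efron (1969) and Eaton and Efron (1970).

### 3.1 Upper bound for *LDA* and *RLDA*

Very large errors can keep $S/\tau$ far from $I$ in operator norm. However, they are few and span a randomly oriented subspace, so they have little effect on $A$ applied to a fixed vector. The next lemma, proved in appendix 7.2, shows that such control is enough.

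**Lemma 2** *Let $Q$ be positive definite with $\|Q\|\le4$. Let $L$ be the error of the rule that minimizes $|x-\mu_i-b_i|_Q$ over $i$, and put*

$$\eta=\max_{i\ne l}|Qe_{il}-e_{il}|+\frac2\Delta\max_i|b_i|_Q .$$

*Then $L-L^*\le C\eta$, and in a regular model $L-L^*\le C\eta^2$.*

For $0<a\le1$, let $J_a=\{j:W_j>a\tau\}$ and $T_a=\tau^{-1}\sum_{j\notin J_a}u_ju_j'$. Let $\Pi_a$ be the orthogonal projection onto the span of $\{u_j:j\in J_a\}$. Since $nEY_\tau=p$ and $nEY_\tau^2=p\rho$,

$$E|J_a|\le p\rho/a^2,\qquad ET_a=(1-d_a)I,\qquad 0\le d_a=\frac npE[Y_\tau;W>a\tau]\le\rho/a.\tag{5}$$

The following is proved in appendix 7.3.

**Lemma 3** *Let $a_0=\rho^{1/4}$. If $\rho$ is below a universal constant, then*

$$P[\|T_{a_0}-I\|>2\rho^{1/8}]\le2\exp(-p\rho^{-1/8}/100).$$

**Proof of theorem 1(a).** Assume that $\rho$ is below a small constant depending on $k$, since otherwise the bound is trivial.

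*Step 1: a good event.* By sign symmetry, $Eu_j'S_0^{-1}u_\ell=0$ for $j\ne\ell$. By exchangeability, $Eu_j'S_0^{-1}u_j=p/n$. The labels are independent of the errors, so

$$E\gamma\le kp/n\le k\rho.\tag{6}$$

Let $\mathcal G$ be the event that $\min_in_i\ge n/(2k)$, $\gamma\le1/2$ and $\|T_{a_0}-I\|\le2\rho^{1/8}$. Chebyshev's inequality, (6) and lemma 3 give $P[\mathcal G^c]\le C\rho$.

On $\mathcal G$, $S_0/\tau\succeq T_{a_0}\succeq I/2$. Also $(1-\gamma)S_0\preceq S\preceq S_0$, because $S_0^{-1/2}(S_0-S)S_0^{-1/2}$ is nonnegative definite with trace $\gamma$. Thus on $\mathcal G$

$$\|A_0\|\le2,\qquad A=A_0^{1/2}(I+F)A_0^{1/2}\ \text{ with }\ 0\preceq F\preceq2\gamma I.\tag{7}$$

In particular $\|A\|\le4$, $\|A-A_0\|\le4\gamma$ and $\sum_in_i|\bar u_i|_A^2\le2\tau\gamma$.

*Step 2: the centers.* Let $r\ge r_0$ and $v=\hat\Sigma^{-1/2}(x-\bar x)$. The quantities $|P_r(v-v_i)|^2$ and $|v-P_rv_i|^2$ differ by a term free of $i$. Hence *RLDA* is the rule of lemma 2 with $Q=A$ and $\mu_i+b_i=\bar x+\hat\Sigma^{1/2}P_rv_i$.

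The matrix $P_r$ minimizes $\sum_in_i|v_i-Pv_i|^2$ over orthogonal projections $P$ of rank $r$. Compare it with a $P$ whose range contains every $\hat\Sigma^{-1/2}(\mu_i-\mu_l)$. If $\bar u$ is the overall mean error, this gives

$$\sum_in_i|\bar u_i-b_i|_A^2\le\sum_in_i|\bar u_i-\bar u|_A^2\le\sum_in_i|\bar u_i|_A^2 .$$

Therefore

$$\sum_in_i|b_i|_A^2\le4\sum_in_i|\bar u_i|_A^2.\tag{8}$$

On $\mathcal G$, simultaneously for all $r\ge r_0$, it follows that

$$\eta\le\max_{i\ne l}|A_0e_{il}-e_{il}|+4\gamma+\frac8\Delta\Big(\frac{k\tau\gamma}n\Big)^{1/2}.\tag{9}$$

*Step 3: a fixed direction.* Let $e$ be a fixed unit vector and $v=(I-\Pi_a)e$. As $v$ is orthogonal to the errors indexed by $J_a$, one has $S_0v=\tau T_av$, that is, $v=A_0T_av$. Consequently

$$A_0e-e=A_0\{\Pi_ae-(T_a-I)v\}-\Pi_ae,$$

and on $\mathcal G$

$$|A_0e-e|\le3|\Pi_ae|+2|(T_a-I)v|.\tag{10}$$

Take $a=1$. Rotation invariance and (5) give $E|\Pi_1e|^2\le E|J_1|/p\le\rho$. Condition now on all the $W_j$ and on the errors indexed by $J_1$. This fixes $v$ and leaves the law of $T_1$ rotation invariant. Hence

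$$E|(T_1-I)v|^2\le\frac1pE\|T_1-I\|_F^2\le d_1^2+\frac npEY_\tau^2\le2\rho .$$

By (10),

$$E[|A_0e-e|^2;\mathcal G]\le34\rho.\tag{11}$$

By (6), (9) and (11), the square of the right side of (9) has expectation at most $C\{\rho+\tau p/(n^2\Delta^2)\}$ on $\mathcal G$. Lemma 2 and $P[\mathcal G^c]\le C\rho$ finish the proof, using the Cauchy–Schwarz inequality in the nonregular case. ∎

### 3.2 Lower bound for *LDA*

Number the groups so that $\delta=\mu_1-\mu_2$ has length $\Delta$. Put $e=\delta/\Delta$, $\Pi=I-ee'$ and $\zeta=\bar u_1-\bar u_2$. Measure the deviation of a vector $w$ from the direction $e$ by

$$s(w)=\min\{1,|\Pi w|/e'w\}\ \text{ if }e'w>0,\qquad s(w)=1\ \text{ otherwise}.$$

Let $\mathcal N$ be the event that no group is empty, so that $P[\mathcal N]\ge k!/k^k$. On $\mathcal N$ put $w_\pm=A(\delta\pm\zeta)$. The hyperplane by which *LDA* compares groups 1 and 2 has normal $w_+$. The next lemma is proved in appendix 7.4.

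**Lemma 4** *On $\mathcal N$, $L_n-L^*\ge c\kappa\,s(w_+)^2$ a.s.*

Put $\bar s=\max\{s(w_+),s(w_-)\}$. If $\bar s<1$, both $|\Pi(w_++w_-)|$ and $|\Pi(w_+-w_-)|$ are at most $\bar s\,e'(w_++w_-)=2\bar s\Delta\,e'Ae$. So in all cases

$$\bar s\ge s(Ae),\qquad \bar s\ge\min\Big\{1,\frac{|\Pi A\zeta|}{\Delta\|A\|}\Big\}.\tag{12}$$

Reversing the signs of all the errors interchanges $w_+$ and $w_-$. By lemma 4,

$$EL_n-L^*\ge c\kappa\,E[\bar s^2;\mathcal N].\tag{13}$$

Two propositions bound the two terms in (12). Both use a standard fact. If $X=\sum_j\epsilon_jh_j$ with fixed vectors $h_j$ and independent symmetric signs $\epsilon_j$, then $E|X|^4\le3(E|X|^2)^2$. By the Paley–Zygmund inequality,

$$P\Big[|X|^2\ge\tfrac12\sum_j|h_j|^2\Big]\ge\tfrac1{12}.\tag{14}$$

The first proof relates the error to leverages, an idea used for least squares by Mourtada (2022).

**Proposition 1** *Conditionally on any labels for which $\mathcal N$ holds, $E\,s(Ae)^2\ge c\rho$.*

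**Proof.** Take $e$ as the first coordinate axis and write $u_j=(u_{j1},z_j')'$. Let $\tilde z_j$ be $z_j$ minus its group mean, and $G=\sum_j\tilde z_j\tilde z_j'$. By block inversion, $Ae$ is a positive multiple of $(1,-\beta')'$, where $\beta=\sum_ju_{j1}G^{-1}\tilde z_j$. Thus $s(Ae)=\min(1,|\beta|)$.

Given all the $z_j$ and $|u_{j1}|$, the signs of the $u_{j1}$ are independent and symmetric. So (14) gives

$$E\,s(Ae)^2\ge\tfrac1{24}E\min(1,U),\qquad U=\sum_ju_{j1}^2|G^{-1}\tilde z_j|^2.\tag{15}$$

Choose $t$ with $M(t)=p/(20n)$ and put $Y_j=\min(W_j/t,1)$. By lemma 1, $R(t)\ge\rho/80$. A largest group has $N\ge\max(2,n/k)$ members. Fix a member $j$ of it and a second member $j'$. The event

$$\mathcal E_j=\Big\{\sum_{\ell\ne j}Y_\ell\le p/8,\ \ W_{j'}\le t\Big\}$$

is independent of $u_j$. By Markov's inequality its probability is at least $1-8/20-1/20>1/2$.

Let $G_j$ be the matrix $G$ computed without observation $j$, and let $\bar z$ be the mean of the other members of its group. The matrix $G_j$ is a.s. invertible because $n-1-k\ge p-1$. Put $B=G_j^{-1}$, $v=z_j-\bar z$ and $\lambda=(N-1)/N\ge1/2$. Then $G=G_j+\lambda vv'$ and $\tilde z_j=\lambda v$, so

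$$G^{-1}\tilde z_j=\frac{\lambda Bv}{1+\lambda v'Bv}.$$

Since $G_j\succeq(z_{j'}-\bar z)(z_{j'}-\bar z)'$, one has $|z_{j'}-\bar z|_B\le1$. Writing $v=(z_j-z_{j'})+(z_{j'}-\bar z)$ gives

$$v'Bv\le|z_j-z_{j'}||Bv|+(v'Bv)^{1/2},$$

and hence $1+v'Bv\le2+2|z_j-z_{j'}||Bv|$. It follows that

$$|G^{-1}\tilde z_j|\ge\frac1{4\{|Bv|^{-1}+|z_j-z_{j'}|\}}.\tag{16}$$

Next, $G_j\preceq\sum_{\ell\ne j}z_\ell z_\ell'$. On $\mathcal E_j$, at most $p/8$ terms of this sum have $W_\ell>t$, and the other terms have total trace at most $tp/8$. By Weyl's inequality, $G_j$ has at most $p/4\le(p-1)/2$ eigenvalues above $t$.

The direction of $z_j$ is uniform in $\mathbb R^{p-1}$ and independent of $W_j$, $\theta_{j1}$ and the other observations. Its squared projection on the eigenvectors with eigenvalue at most $t$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and in that case $|Bz_j|\ge|z_j|/(2t)$. This event is unchanged when $z_j$ is replaced by $-z_j$, and

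$$\max\{|B(z_j-\bar z)|,\ |B(-z_j-\bar z)|\}\ge|Bz_j| .$$

So on $\mathcal E_j$, $|Bv|\ge|z_j|/(2t)$ with conditional probability at least $1/6$.

Let $I_j$ be the indicator that $\mathcal E_j$ holds, that $|Bv|\ge|z_j|/(2t)$, and that $1/(4p)\le\theta_{j1}^2\le3/4$. The last condition has positive probability for each $p\ge2$, and this probability has a positive limit as $p\to\infty$. Hence $P[I_j=1\mid W_j]\ge c$.

If $I_j=1$, then $|z_j|\ge W_j^{1/2}/2$ and $u_{j1}^2\ge W_j/(4p)$. The expression in braces in (16) is at most

$$4tW_j^{-1/2}+W_j^{1/2}+t^{1/2}\le6\max(tW_j^{-1/2},W_j^{1/2})=6W_j^{1/2}/Y_j .$$

Summing over the members of the largest group,

$$U\ge U_0:=\frac1{2304\,p}\sum_jI_jY_j^2 .$$

If some $I_j=1$, then $\sum_\ell Y_\ell\le p/8+1$. So always $U_0\le1$, and

$$E\min(1,U)\ge EU_0\ge\frac{cn}{p}EY_t^2=\frac c{20}R(t)\ge\frac{c\rho}{1600}.$$

The result follows from (15). ∎

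**Proposition 2** *If $\rho$ is below a constant depending on $k$, then with probability at least $1/(150k)$ the event $\mathcal G$ holds and $|\Pi A\zeta|^2\ge\tau p/(64kn^2)$.*

**Proof.** Summing (11) over an orthonormal basis gives $E[\|A_0-I\|_F^2;\mathcal G]\le34p\rho$. Hence $\operatorname{tr}A_0\ge p/2$ outside an event of probability at most $C\rho$.

Now $\sum_j|A_0u_j|^2=\tau\operatorname{tr}A_0$. Given the errors, group 1 carries at least a fraction $1/k$ of this sum with probability at least $1/k$, by symmetry of the labels. So, for small $\rho$, the event

$$\mathcal N\cap\Big\{\sum_{j:\,y_j=1}|A_0u_j|^2\ge\tau p/(2k)\Big\}$$

has probability at least $1/(2k)$. It does not depend on the signs of the errors. The vector $A_0\zeta$ is a linear combination of the $A_0u_j$ in which the members of group 1 have coefficient at least $1/n$. By (14),

$$P[\mathcal N,\ |A_0\zeta|^2\ge\tau p/(4kn^2)]\ge1/(24k).$$

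By (6), $\gamma\le100k^2p/n$ outside an event of probability at most $1/(100k)$. When this inequality and $\mathcal G$ hold, $|\zeta|_{A_0}^2\le4k\tau\gamma/n$, and (7) gives

$$|(A-A_0)\zeta|^2\le8\gamma^2|\zeta|_{A_0}^2\le C\rho^2\tau p/n^2 .$$

For small $\rho$, the event $\mathcal G\cap\{|A\zeta|^2\ge\tau p/(16kn^2)\}$ therefore has probability at least $1/(50k)$. It is invariant under a common rotation of the errors, so on it the direction $\theta$ of $A\zeta$ is uniform. Finally, $P[|\Pi\theta|\ge1/2]\ge1-4/(3p)\ge1/3$ by Markov's inequality. ∎

**Proof of theorem 1(b).** By (12), (13) and proposition 1, $EL_n-L^*\ge c\kappa\rho$. This suffices when $\rho$ exceeds the constant of proposition 2. Otherwise (12), (13), proposition 2 and $\|A\|\le4$ on $\mathcal G$ also give $EL_n-L^*\ge c\kappa\min\{1,\tau p/(n^2\Delta^2)\}$. The average of the two bounds is at least $c\kappa\Psi$. ∎

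## 4. WEAK AND STRONG CONSISTENCY

### 4.1 Fixed dimension

Consider the condition

$$\lim_{t\to\infty}\frac{tP[W>t]}{E\min(W,t)}=0.\tag{17}$$

It is equivalent to the slow variation of $E[W;W\le t]$, which is proportional to $\int_0^tz^{p/2}g(z)\,dz$. It is the classical condition for $u$ to be in the domain of attraction of the normal law (Feller 1971, secs. VIII.9 and XVII.5).

**Theorem 2** *Let model (1) be fixed, with $p\ge2$ and $\kappa>0$. The latter holds if $g$ is strictly decreasing.*

*(a) LDA is weakly consistent if and only if (17) holds.*

*(b) LDA is strongly consistent if and only if $E|u|^2<\infty$.*

*In both parts, the stated condition gives the same convergence for $\bar L_n$, and this implication does not need $\kappa>0$.*

**Proof.** *(a)* Write $\tau_n$ for $\tau$, and note that $\tau_n\uparrow\infty$. Let $V(t)=E\min(W,t)=\int_0^tP[W>z]\,dz$.

Assume (17) and fix $\varepsilon\in(0,1/2)$. For some $t_0$ and all $t\ge t_0$, $tP[W>t]\le\varepsilon V(t)$. Then

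$$E\min(W,t)^2=2\int_0^tzP[W>z]\,dz\le t_0^2+2\varepsilon tV(t).$$

As $R(t)=E\min(W,t)^2/\{tV(t)\}$ and $\varepsilon$ is arbitrary, $R(t)\to0$. Also $V'(t)/V(t)\le\varepsilon/t$ for $t\ge t_0$. Thus $V(t)=O(t^\varepsilon)$ and $P[W>t]=O(t^{\varepsilon-1})$, so $E|u|<\infty$. By lemma 1(b), $\Psi\to0$, and theorem 1(a) applies.

Conversely, weak consistency and theorem 1(b) give $R(\tau_n)\to0$. For $\tau_n\le t\le\tau_{n+1}$ one has $M(t)/M(\tau_{n+1})\le2$. By lemma 1(a),

$$\frac{tP[W>t]}{V(t)}\le R(t)\le8R(\tau_{n+1})\to0 .$$

*(b)* Write $S_n$ for $S$ at sample size $n$. If $EW<\infty$, the strong law gives $n_i/n\to1/k$, $\bar u_i\to0$ and $Q_n=(nEW/p)S_n^{-1}\to I$ a.s. Inequality (8) holds for any positive multiple of $S_n^{-1}$. Lemma 2 with $Q=Q_n$ then gives $\bar L_n\to L^*$ a.s.

Suppose now that $L_n\to L^*$ a.s. By lemma 4, $s(w_+)\to0$ a.s. The law of the infinite sequence of labels and errors is invariant under any common orthogonal transformation of the errors. Using $-I$ shows that $s(w_-)\to0$ a.s., so $s(S_n^{-1}e)\to0$ a.s. by (12). Using rotations shows that, a.s., the angle between $S_n^{-1}v$ and $v$ tends to zero for every $v$ in a fixed countable dense subset of the sphere.

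Every unit vector is then an eigenvector of any limit point of $S_n^{-1}/\|S_n^{-1}\|$, so that limit point is $I$. Hence

$$\lambda_{\max}(S_n)/\lambda_{\min}(S_n)\to1\quad\text{a.s.}\tag{18}$$

For large $n$, $S_n=S_{n-1}+c_nh_nh_n'$. Here $c_n\to1$, and $h_n$ is $u_n$ minus the mean of the earlier errors in its group. Since $p\ge2$, some unit vector is orthogonal to $h_n$, and so $\lambda_{\min}(S_n)\le\lambda_{\max}(S_{n-1})$. Together with (18), this gives

$$c_n|h_n|^2\le\lambda_{\max}(S_n)-\lambda_{\min}(S_{n-1})=o\{\lambda_{\max}(S_{n-1})\}=o\Big(\sum_{j<n}W_j\Big).$$

The squared length of the mean subtracted from $u_n$ is at most $\sum_{j<n}W_j$ divided by the group size, which tends to infinity. Thus $W_n=o(\sum_{j<n}W_j)$ a.s. As the sums diverge, $\max_{j\le n}W_j/\sum_{j\le n}W_j\to0$ a.s. For independent, identically distributed positive variables, this convergence holds if and only if the mean is finite (O'Brien 1980). Therefore $EW<\infty$. ∎

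The proof of sufficiency in (b) also works for $p=1$. It also works when some centers coincide, provided lemma 2 refers only to pairs of different centers. It thus contains theorem 1 of Velilla and Hernández (2002), without continuity, positivity or strict monotonicity of $g$. Part (b) shows that their moment condition cannot be weakened when $p\ge2$ and the centers are distinct.

### 4.2 Growing dimension

Keep $k$ fixed, and let $p$, $g$, $\Sigma$ and the centers depend on $n$. The samples of different sizes may have any joint distribution.

**Theorem 3** *Assume model (1) for each $n$, with $2\le p\le n-k$.*

*(a) If $\Psi\to0$, then $\bar L_n-L^*\to0$ in probability. If also $p/\log n\to\infty$, then $\sum_nP[\bar L_n-L^*>\varepsilon]<\infty$ for every $\varepsilon>0$, so the convergence is almost sure.*

*(b) If $\liminf\kappa>0$ and LDA is weakly consistent, then $\Psi\to0$. In particular, $p/n\to0$.*

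**Proof.** Part (b) and the first assertion of (a) follow from theorem 1. For the second assertion, fix $\varepsilon\in(0,1)$ and let $n$ be large. Four events are needed.

(i) By Chernoff's bound, $\min_in_i\ge n/(2k)$ except with probability $k\exp\{-n/(8k)\}$.

(ii) By lemma 3, $\|T_{a_0}-I\|\le2\rho^{1/8}$ except with probability $2\exp(-p/100)$.

(iii) Put $X_i=\sum_{j:\,y_j=i}S_0^{-1/2}u_j$. Condition on the labels and on the errors up to sign. Since $\sum_jS_0^{-1/2}u_ju_j'S_0^{-1/2}=I$, one has $E\exp(v'X_i)\le\exp(|v|^2/2)$ for all $v$. Integrating over $v\sim N_p(0,I/2)$ gives $E\exp(|X_i|^2/4)\le2^{p/2}$. So $\max_i|X_i|^2\le4p$ except with probability $k\exp(-p/2)$. Together with (i), this gives $\gamma=\sum_i|X_i|^2/n_i\le8k^2p/n$.

(iv) By (5), the binomial variable $|J_{a_0}|$ has mean at most $p\rho^{1/2}=o(p)$. By Chernoff's bound it is at most $\varepsilon p$ except with probability $\exp(-\varepsilon p)$. Given such radii, $|\Pi_{a_0}e_{il}|$ is distributed as the length of a fixed projection, of rank at most $\varepsilon p$, of a uniform unit vector. This is a 1-Lipschitz function with mean at most $\varepsilon^{1/2}$. By concentration on the sphere (Vershynin 2018, theorem 5.1.4), it exceeds $2\varepsilon^{1/2}$ with probability at most $2\exp(-c\varepsilon p)$. Require that this happens for no pair $i\ne l$.

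On the intersection of these events, $\mathcal G$ holds. Then (9), and (10) with $a=a_0$, give

$$\eta\le6\varepsilon^{1/2}+4\rho^{1/8}+C\Psi^{1/2}\le7\varepsilon^{1/2}.$$

By lemma 2, $P[\bar L_n-L^*>C\varepsilon^{1/2}]\le C\exp(-c\varepsilon p)$ for large $n$. These probabilities are summable because $p/\log n\to\infty$. ∎

## 5. NORMAL SCALE MIXTURES

Let $u=\xi^{1/2}Z$, where $Z\sim N_p(0,I)$ is independent of a positive variable $\xi$ whose law does not depend on $n$ or $p$. Define $M_\xi$ and $R_\xi$ as $M$ and $R$, with $\xi$ in place of $W$. Let $t_*$ solve $M_\xi(t_*)=p/n$.

Assume that $\Delta$ stays in a compact subinterval of $(0,\infty)$. The symbol $\asymp$ denotes equality up to factors that depend only on $k$, this interval and the law of $\xi$.

**Corollary 1** *Under these assumptions, for $2\le p\le n-k$:*

*(a) If $E\xi^{1/2}<\infty$, then $EL_n-L^*\asymp R_\xi(t_*)$. The lower bound holds without the moment condition.*

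*(b) If $\xi$ satisfies (17), in particular if $E\xi<\infty$, then LDA is weakly consistent if and only if $p/n\to0$. It is strongly consistent if $p/n\to0$ and $p/\log n\to\infty$.*

*(c) For Student's $t$ law with $\nu$ degrees of freedom,*

$$EL_n-L^*\asymp\begin{cases}p/n,&\nu>4,\\ (p/n)\{1+\log(n/p)\},&\nu=4,\\ (p/n)^{\nu/2-1},&2<\nu<4,\\ 1/\{1+\log(n/p)\},&\nu=2,\\ 1,&0<\nu<2.\end{cases}$$

**Proof.** The generator $g_m(z)=E[(2\pi\xi)^{-m/2}e^{-z/(2\xi)}]$ is continuous and strictly decreasing, and $m\le k$. So $\kappa$ is bounded away from zero.

Write $W=p\xi q$ with $q=|Z|^2/p$. For $z>0$,

$$\min(1,q)\min(z,1)\le\min(qz,1)\le\max(1,q)\min(z,1).$$

The first two moments of $\min(1,q)$ and $\max(1,q)$ lie between positive universal constants. Hence $M_\xi(\tau/p)\asymp p/n$ and $R_\xi(\tau/p)\asymp\rho$. Lemma 1(a), applied to $\xi$, gives $\rho\asymp R_\xi(t_*)$. Since $(E|u|)^2/p\le(E\xi^{1/2})^2$, part (a) follows from theorem 1 and lemma 1(b).

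In (b), the proof of theorem 2(a) shows that $E\xi^{1/2}<\infty$ and that $R_\xi(t)\to0$ as $t\to\infty$. If $p/n\to0$, then $t_*\to\infty$ and so $\Psi\to0$. Both assertions now follow from theorem 3.

In (c), $P[\xi>t]\asymp t^{-\nu/2}$ for $t\ge1$. For $t\ge2$, integration gives the following orders.

- $M_\xi(t)$ has order $t^{-1}$, $t^{-1}\log t$ or $t^{-\nu/2}$ according as $\nu>2$, $\nu=2$ or $\nu<2$.
- $E\min(\xi/t,1)^2$ has order $t^{-2}$, $t^{-2}\log t$ or $t^{-\nu/2}$ according as $\nu>4$, $\nu=4$ or $\nu<4$.

Thus, for small $p/n$, $t_*\asymp n/p$ when $\nu>2$, and $\log t_*\asymp\log(n/p)$ when $\nu=2$. Substitution in (a) gives the stated orders. For $\nu<2$ only the lower bound in (a) is needed. When $p/n$ is bounded away from zero, all the entries have order one, and so does $R_\xi(t_*)\ge p/n$. ∎

The case $\nu=2$ shows the effect of dimension. For fixed $p\ge2$, *LDA* is weakly but not strongly consistent, by theorem 2. When $\log n\ll p\ll n$ it is strongly consistent. A single extreme observation can distort the whole rule in low dimension, whereas in high dimension it affects only one direction among many.

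## 6. FINAL COMMENTS

In the regular models considered here, the cost of using the ordinary pooled covariance matrix is governed by $\rho$. For Student laws, the normal order $p/n$ persists exactly when $\nu>4$, and consistency in fixed dimension persists exactly when $\nu\ge2$. For *RLDA*, keeping more than $r_0$ coordinates leaves the upper bounds unchanged, and no eigenvalue gap is required.

The results have some limits. They assume equal priors and a common scatter matrix, and the dependence of the constants on $k$ has not been optimized. The bounds of theorem 1 match only up to the factor $\kappa$, which may be small, or zero when $g$ has flat pieces. For $p=2$ outside normal scale mixtures, the upper bound is only $C\Psi^{1/2}$. The lower bound concerns *LDA* itself and does not exclude better robust rules. Strong consistency is not settled here when $p\to\infty$ but $p/\log n$ does not tend to infinity.

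## 7. APPENDIX

### 7.1 Proof of lemma 1

*(a)* The upper bound follows from $Y_t\le Y_s$. For the lower bound put $\lambda=s/t$.

If $\lambda\ge1/(2K)$, then $Y_t\ge\lambda Y_s$ gives $R(t)\ge\lambda^2KR(s)\ge R(s)/(4K)$.

If $\lambda<1/(2K)$, then $E[Y_t;W\le s]\le\lambda M(s)\le M(t)/2$, so $E[Y_t;W>s]\ge M(t)/2$. Also $P[W>s]\le M(s)=KM(t)$. By the Cauchy–Schwarz inequality, $EY_t^2\ge M(t)/(4K)$. Hence $R(t)\ge1/(4K)\ge R(s)/(4K)$.

*(b)* By Hölder's inequality,

$$(EY_\tau)^3\le(EY_\tau^{1/2})^2EY_\tau^2\le\tau^{-1}(E|u|)^2\rho\,EY_\tau .$$

Now substitute $EY_\tau=p/n$. ∎

### 7.2 Proof of lemma 2

Assume $\eta\le1/100$, since otherwise the claim is trivial. Let $f_i$ be the density of group $i$, and let $R_i^*$ and $R_i$ be the regions of the nearest center Bayes rule and of the given rule. Then

$$L-L^*=\frac1k\sum_{i\ne l}\int_{R_i^*\cap R_l}(f_i-f_l).$$

On $R_i^*\cap R_l$, the Bayes rule prefers $i$ to $l$ and the given rule prefers $l$ to $i$. Enlarging the domain to the set of all such points gives

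$$L-L^*\le\frac2k\sum_{i<l}\mathcal X_{il},$$

where $\mathcal X_{il}$ is the excess error of the given rule in the problem with only groups $i$ and $l$. Pairwise reductions of this kind are standard; compare Luo and Qi (2015).

Fix a pair. Put $e=e_{il}$, $d=|\mu_i-\mu_l|/2$ and $b=\max_h|b_h|_Q$, so that $b\le\eta d$. The separating hyperplane has normal $w=Q(\mu_i-\mu_l+b_i-b_l)/(2d)$, and $|w-e|\le2\eta$. The angle $\phi$ between $w$ and $e$ therefore satisfies $1-\cos\phi\le4\eta^2$. The signed distance of the hyperplane from the midpoint of $\mu_i$ and $\mu_l$ is $t=w'(b_i+b_l)/(2|w|)$, and

$$|t|\le\frac{(2+\eta)b}{1-2\eta}\le3\eta d .$$

Let $f$ and $\bar F$ be the density and the survival function of one coordinate of $u$. By spherical symmetry,

$$\mathcal X_{il}=\tfrac12\{\bar F(d\cos\phi+t)+\bar F(d\cos\phi-t)\}-\bar F(d).$$

All the arguments lie in $[d/2,2d]$. Since $f$ is symmetric and nonincreasing on $(0,\infty)$, $f(z)\le1/(2z)$. This gives $\mathcal X_{il}\le C\eta$ and $\bar F(d\cos\phi)-\bar F(d)\le4\eta^2$.

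In a regular model, $f$ is locally Lipschitz on $(0,\infty)$ and $z^2|f'(z)|$ is bounded by a universal constant. To see this for $p\ge3$, note that $u$ is a mixture of uniform laws on centered balls. For the unit ball, $f(z)=\omega_p(1-z^2)_+^{(p-1)/2}$ with $\omega_p\le Cp^{1/2}$. For $0<z<1$,

$$z^2|f'(z)|\le Cp^{3/2}z^3e^{-(p-3)z^2/2}\le C .$$

The bound is preserved by rescaling and mixing. It also holds for the normal density, and hence for normal scale mixtures. Taylor's formula now gives

$$\mathcal X_{il}\le4\eta^2+Ct^2/d^2\le C\eta^2 .\qquad∎$$

### 7.3 Proof of lemma 3

The proof is the usual combination of Bernstein's inequality with a net. Write $a=a_0$. For a unit vector $v$, $v'T_av=\sum_jX_j$ with

$$X_j=(W_j/\tau)\,1\{W_j\le a\tau\}\,(v'\theta_j)^2 .$$

For integers $q\ge2$, $E(v'\theta_j)^{2q}\le2^qq!/p^q$. Hence

$$\sum_jEX_j^q\le p\rho\,a^{q-2}\,\frac{2^qq!}{p^q}=\frac{q!}2\cdot\frac{8\rho}p\Big(\frac{2a}p\Big)^{q-2}.$$

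Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart 2013, sec. 2.8) gives

$$P[|v'(T_a-ET_a)v|\ge z]\le2\exp\Big(-\frac{pz^2}{16\rho+4az}\Big).$$

For $z=\rho^{1/8}/2$, the right side is at most $2\exp(-p\rho^{-1/8}/72)$.

The sphere has a $1/4$-net with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin 2018, secs. 4.2 and 4.4). So, for small $\rho$, $\|T_a-ET_a\|\le\rho^{1/8}$ except with probability $2\exp(-p\rho^{-1/8}/100)$. By (5), $\|ET_a-I\|\le\rho^{3/4}\le\rho^{1/8}$. ∎

### 7.4 Proof of lemma 4

Write $w=w_+$, which is a.s. nonzero, and $s=s(w)$. Place the origin at the midpoint of $\mu_1$ and $\mu_2$, and rescale so that $D=1$. Then $\mu_1=e$, $\mu_2=-e$, and $g_m$ becomes $\tilde g(z)=D^mg_m(D^2z)$. For $l>2$,

$$|\mu_l|^2=\tfrac12\{|\mu_l-\mu_1|^2+|\mu_l-\mu_2|^2\}-1\ge3 .$$

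Choose an $m$-dimensional subspace $\mathcal V$ containing $w$ and all the centers. If the projection of $x$ on $\mathcal V$ has length at most $1/3$, the two nearest centers are $\mu_1$ and $\mu_2$, because $\sqrt3-1/3>4/3$.

*LDA* prefers group 1 to group 2 on a half-space $H=\{x:w'x>t\}$. Call $x$ *misplaced* if $e'x>0$ and $x\notin H$, or if $e'x<0$ and $x\in H$. Up to a null set, *LDA* does not choose the nearer of $\mu_1,\mu_2$ at such a point. Use $L_n-L^*=k^{-1}\int(\max_if_i-f_{\hat r_n})$ and integrate out the coordinates orthogonal to $\mathcal V$. This gives

$$k(L_n-L^*)\ge\int_{\{x\in\mathcal V:\ |x|\le1/3,\ x\text{ misplaced}\}}\big|\tilde g(|x-e|^2)-\tilde g(|x+e|^2)\big|\,dx.\tag{19}$$

Write points of $\mathcal V$ as $x=(h,v)$, where $h=e'x$, $v\in\mathbb R^{m-1}$, and the first axis of $v$ points along $\Pi w$. That axis is arbitrary if $\Pi w=0$. Let

$$\Omega=\{(h,v):\ 0<h\le s/1000,\ \ 1/64\le|v|^2\le1/16,\ \ v_1\le-|v|/2\}.$$

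On $\Omega$, $|x|\le1/3$ and $h\le s|v_1|$, so that $w'x\le0$. Thus $x\in H$ implies $-x\in H$, and at least one of $x$ and $-x$ is misplaced. The integrand in (19) is even, so the right side of (19) is at least the integral over $\Omega$. In polar coordinates, with $z=|v|^2$,

$$L_n-L^*\ge c\int_0^{s/1000}\!\!\int_{1/64}^{1/16}\{\tilde g(z+(1-h)^2)-\tilde g(z+(1+h)^2)\}\,dz\,dh .$$

The inner integral equals

$$\int_{(1-h)^2}^{(1+h)^2}\{\tilde g(z+1/64)-\tilde g(z+1/16)\}\,dz\ \ge\ 4h\{\tilde g(1.02)-\tilde g(1.06)\}=4h\kappa .$$

Integration over $h$ gives $L_n-L^*\ge c\kappa s^2$. ∎
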